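# How Many Oracle Calls Does Realizable Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of realizable regression is governed by the one-inclusion graph (OIG) dimension, and empirical risk minimization (ERM) can be far from attaining it. Daskalakis and Golowich [DG24] asked whether a learner with only oracle access to the class can attain it. Their negative answer uses labels of unbounded precision and an oracle that optimizes over the closure of the class. We show that for exact oracles and labels taking $K$ values, there is a threshold at $K$ calls. For classes of OIG dimension $d$, a learner making $q$ ERM calls, of any size and with any additive loss, needs $\Omega\big(\frac d\epsilon\log(2+\epsilon K/q)\big)$ examples to reach error $\epsilon$. This is tight up to logarithmic factors for budgets up to about $K2^{-\sqrt{d\log K}}$. In particular, $K^{0.99}$ calls are essentially no better than one. In contrast, $K^{1+\eta}$ calls to an oracle that returns a single bit, times a polynomial in the sample size, suffice to learn from $\tilde O(d^2/(\eta\epsilon))$ examples, a number independent of $K$.

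## 1 Introduction

In binary classification, any hypothesis that fits the data is a nearly optimal learner. Realizable regression behaves differently. The low-order bits of a label barely affect the loss, but they can carry a great deal of information about the target function [BLW96]. Some classes are therefore learnable even though an ERM rule fails on them. Attias et al. [AHK+23] showed that the right complexity measure is the *one-inclusion graph (OIG) dimension*. Their learner orients a graph whose vertices are all labelings of a sample, so it needs detailed knowledge of the class.

Daskalakis and Golowich [DG24] studied learners that see the class only through an oracle. They showed that yes/no answers suffice for realizable regression, with sample complexity cubic in the fat-shattering dimension. They then asked whether the OIG dimension, which can be much smaller, could take its place. Their Theorem H.3 says that it cannot, for any finite number of calls. The class in that theorem is dense in the space of all functions, and its oracle may return any limit of hypotheses. The oracle's answers do not depend on the class at all.

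In this paper we ask what happens when labels have finite precision and the oracle is exact. If labels take $K$ values and the OIG dimension is $d$, the relevant graph can be written down with $K^{d+1}$ calls. Some finite budget therefore suffices. Is the right budget $K^{\Theta(d)}$, or $\mathrm{polylog}\,K$, or something in between? We show that it is $K^{1\pm o(1)}$, for every fixed $d\ge2$.

**Motivation.** A label with $K$ values has $\log K$ bits, and binary search with range queries finds a feasible label in $\log K$ calls. One might thus hope to attain the OIG dimension at a cost polynomial in the length of the input. Our lower bound rules this out. On the other hand, [DG24] count a budget linear in $K$ as oracle-efficient in multiclass learning. Our upper bound shows that the obstacles they found, for both regression and multiclass learning, disappear just above that budget.

### 1.1 Overview of results

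Let $d$ bound the OIG dimension at scale $\epsilon/4$, let $n$ denote the sample size, and fix a small constant failure probability. A learner that knows the class needs $\tilde O(d/\epsilon)$ examples.

- **Lower bound.** A learner making $q$ calls per prediction needs
$$n=\Omega\Big(\frac d\epsilon\,\log\Big(2+\frac{\epsilon K}{q}\Big)\Big)$$
examples (Theorem 3.1). The hard classes are finite and take values in the uniform grid. Each call may minimize an arbitrary additive loss on a dataset of arbitrary size, and it returns a whole hypothesis.
- **Below the threshold.** With $\mathrm{poly}(n)$ yes/no range queries, $\tilde O(d\log K/\epsilon)$ examples suffice (Theorem 4.1, part 1). With $K^{1-\eta}\mathrm{poly}(n)$ calls to the oracle of the lower bound, $\tilde O((\eta d\log K+d^2/\eta)/\epsilon)$ examples suffice (Theorem 5.1). The latter matches the lower bound once $\eta\ge\sqrt{d/\log K}$.
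- **Above the threshold.** With $K^{1+\eta}\mathrm{poly}(n)$ yes/no consistency queries, $\tilde O(d^2/(\eta\epsilon))$ examples suffice (Theorem 4.1, part 2). The same holds for multiclass learning, with $d$ the DS dimension (Corollary 5.2).

In summary, consider a budget of $K^a$ calls for a constant $a>0$, with $K$ large in terms of $d,\epsilon,a$. For $a<1$ the optimal sample complexity is $\tilde\Theta(d\log K/\epsilon)$. For $a>1$ it lies between $\Omega(d/\epsilon)$ and $\tilde O(d^2/\epsilon)$. Both statements hold for the yes/no range oracle and for the strong ERM oracle alike.

**Techniques.** In the hard class, the low-order bits of almost every label spell out the high-order bits of the hypothesis at other points. The exception is one *wildcard* label per point, which is the value of the target. The wildcards make learning easy if the class is known, but an oracle reveals one only by chance.

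The learner above the threshold never builds the full one-inclusion graph. It samples a short list of labels at each point and orients the small graph on those lists. It then runs multiplicative weights over the *labels*, rewarding a label when inserting it into its list pulls the orientation toward it. The true label is usually rewarded. A variance bound shows that a typical low label and a typical high label cannot both be rewarded.

**Related work: limits of ERM.** Labels that identify the hypothesis go back to [BLW96] and to the multiclass examples of [DSBS11], and they underlie the lower bounds of [DG24]. Our class builds on this idea by hiding each value of the target among many interchangeable labels. Høgsgaard, Larsen and Zou [HLZ26] show that certain rules for aggregating finitely many hypotheses cannot attain the OIG dimension. Theorem 3.1 places no restriction on how the oracle's answers are used. Attias, Hanneke and Ramaswami [AHR25] study these oracles in online learning, and they also extend labelings one point at a time, as we do in part 1 of Theorem 4.1.

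Alternating between small random subproblems and reweighting is Clarkson's method [Cla95]. Shrinking the label set before applying the one-inclusion algorithm appears in [BCD+22], and with multiplicative weights in [CEH+25]. Those works assume that the class is known. The telescoping argument behind Theorem 5.1 is related to the hybrid arguments of [Vad17, KL18]. Our use of thresholds, boosting and compression is standard and follows the outline of [DG24].

**Open questions.** We leave two gaps. Above the threshold, our bounds differ by a factor of $d$. At budget $K\cdot\mathrm{poly}(n)$, Theorem 5.1 gives a dependence of $\sqrt{\log K}$, and we do not know whether any dependence on $K$ is necessary.

## 2 Preliminaries

Throughout, $\mathcal Y\subset[0,1]$ is a known set of $K\ge2$ labels and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is an unknown class. We write $\mathcal Y_K=\{0,\frac1{K-1},\dots,1\}$ for the uniform grid. The notation $\tilde O(f)$ hides factors polynomial in $\log(2+f)$, and $\mathrm{poly}$ denotes a universal polynomial. We ignore measurability and the arithmetic precision of sampling steps.

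### 2.1 PAC learning

A hypothesis $h$ *fits* $(x,y)$ if $h(x)=y$. A distribution $P$ on $\mathcal X\times\mathcal Y$ is *realizable* if every finite i.i.d. sample is almost surely fitted by some $h\in\mathcal H$.

We use the model of [DG24]. A learner receives $S\sim P^n$, a test point $x$ and a random string. It calls an oracle and outputs a number in $[0,1]$. Fixing $S$ and the string defines a predictor $\hat h$. The learner *$(\epsilon,\delta)$-learns* $\mathcal H$ if, for every realizable $P$, we have $\mathbb E_{(x,y)\sim P}|\hat h(x)-y|\le\epsilon$ with probability at least $1-\delta$.

Budgets refer to a single prediction and include training. The *query cost* is the total number of examples passed to the oracle, and it bounds the number of calls.

### 2.2 Oracles

**Definition 2.1.** We consider three oracles for $\mathcal H$.

1. The *weak consistency oracle* $\mathcal O^{\rm con}$ takes a sample and says whether some $h\in\mathcal H$ fits it.
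2. The *range oracle* $\mathcal O^{\rm range}$ takes triples $(x_j,\ell_j,u_j)$ and says whether some $h\in\mathcal H$ has $\ell_j\le h(x_j)\le u_j$ for all $j$.
3. An *optimization oracle* $\mathcal O^{\rm opt}$ takes a cost function $c:\mathcal X\times\mathcal Y\to\mathbb R$ supported on finitely many points. It returns a minimizer of $\sum_x c(x,h(x))$ over $\mathcal H$, breaking ties by a fixed rule.

A learner must work for every tie-breaking rule. The first two oracles are those of [DG24]. One call to $\mathcal O^{\rm opt}$ simulates a call to either of them, or to a weak or strong ERM oracle for any loss.

### 2.3 The one-inclusion graph

For $X\in\mathcal X^m$, let $\mathcal H|_X\subseteq\mathcal Y^m$ be the set of labelings of $X$ by $\mathcal H$. For $V\subseteq\mathcal Y^m$, $v\in V$ and $i\in[m]$, the *edge* $e_{i,v}$ is the set of members of $V$ that agree with $v$ outside coordinate $i$. An *orientation* $\sigma$ picks one member of each edge. The *$\gamma$-out-degree* of $v$ is the number of $i$ with $|\sigma(e_{i,v})_i-v_i|>\gamma$.

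**Definition 2.2 (OIG dimension; [AHK+23]).** The dimension $d_\gamma(\mathcal H)$ is the largest $m$ for which there are $X\in\mathcal X^m$ and $V\subseteq\mathcal H|_X$ such that every orientation of $V$ has a vertex of $\gamma$-out-degree greater than $m/3$. It is $0$ if there is no such $m$.

## 3 A lower bound for optimization oracles

**Theorem 3.1 (Examples versus calls).** *There is a constant $c>0$ with the following property. Let $d,K\ge2$ and $q\ge1$ be integers, and let $\gamma\in(0,\frac14]$ and $\epsilon\in(0,\frac1{32}]$. There is a finite domain $\mathcal X$ such that any learner that makes at most $q$ calls to $\mathcal O^{\rm opt}$ and $(\epsilon,\frac1{32})$-learns every $\mathcal H\subseteq\mathcal Y_K^{\mathcal X}$ with $d_\gamma(\mathcal H)\le d$ has sample complexity*
$$n\ \ge\ c\cdot\frac d\epsilon\cdot\log\Big(2+\frac{\gamma K}{q}\Big).$$
*This holds even if ties are known to be broken lexicographically.*

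Letting $K$ grow shows that no finite sample size and budget suffice for finite real-valued classes with exact oracles. The class in [DG24, Theorem H.3] has small dimension at all scales. Ours has small dimension at all scales above a prescribed $\gamma$, which is enough for learning to error $4\gamma$ when the class is known.

### 3.1 The wildcard class

Let $Y_0=\mathcal Y_K\cap[0,\gamma]$ and $Y_1=\mathcal Y_K\cap[1-\gamma,1]$. These sets have a common size $k\ge\gamma K/2$. Write $\mathrm{side}(y)=b$ for $y\in Y_b$. Set
$$D=\lfloor (d+1)/3\rfloor,\qquad N=1+\max\{0,\lfloor\log_4(k/(8q))\rfloor\}.$$
The domain consists of a point $x_0$ and $D$ *blocks* $\{a\}\times[N]$, for $a\in[D]$. For each point $x=(a,i)$, draw the following independently:

- for every $y\in Y_0\cup Y_1$, a *tag* $t_x(y)\in\{0,1\}^N$, uniform subject to $t_x(y)_i=\mathrm{side}(y)$;
- a *wildcard* $h^\star(x)$, uniform in $Y_0\cup Y_1$.

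For a pattern $\beta\in\{0,1\}^N$, the labels allowed at $x=(a,i)$ are
$$A_{x,\beta}=\{y:t_x(y)=\beta\}\ \cup\ \big(\{h^\star(x)\}\cap Y_{\beta_i}\big).\tag{1}$$
The class $\mathcal H$ consists of all $h$ with $h(x_0)=0$ such that, in each block, some pattern $\beta$ satisfies $h(x)\in A_{x,\beta}$ at every point of the block. Setting $h^\star(x_0)=0$, we have $h^\star\in\mathcal H$.

One label other than a wildcard determines the sides of the hypothesis throughout its block, and this keeps the dimension small. Yet each set $A_{x,\beta}$ contains about $k/2^{N-1}$ labels, so a minimizer rarely has a reason to use the wildcard. Appendix B gives the proof.

## 4 Learning with yes/no oracles

**Theorem 4.1 (Regression with yes/no oracles).** *Let $d\ge1$ be an integer and $\epsilon,\delta\in(0,\frac12)$. There are algorithms that $(\epsilon,\delta)$-learn every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $d_{\epsilon/4}(\mathcal H)\le d$ using the following resources.*

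1. *Sample complexity $n=\tilde O\big(\frac{d\log K\cdot\log(1/\delta)}{\epsilon}\big)$ and query cost $\mathrm{poly}(n)$ to $\mathcal O^{\rm range}$.*
2. *For any $\eta\in(0,d]$, sample complexity $n=\tilde O\big(\frac{d^2\log(1/\delta)}{\eta\epsilon}\big)$ and query cost $K^{1+\eta}\,\mathrm{poly}(n)$ to $\mathcal O^{\rm con}$.*

Both parts reduce to predicting on which side of a threshold the label lies. By boosting, it is enough to do so slightly better than chance. This section presents the weak learner for part 2. The remaining steps are in Appendices D and E.

### 4.1 A weak learner that reweights labels

Assume $d_\gamma(\mathcal H)\le d$ and put $m=d+1$.

**Definition 4.1 (Weak side learner).** Nonempty sets $Y_0,Y_1\subseteq\mathcal Y$ are *separated* if $|y_0-y_1|>4\gamma$ for all $y_0\in Y_0$ and $y_1\in Y_1$. Write $\mathrm{side}(y)=b$ for $y\in Y_b$. A *weak side learner* receives i.i.d. examples, with their exact labels, and the point $x$ of an independent example $(x,y)$. It outputs $\mathrm{side}(y)$ with probability at least $7/12$, for every realizable distribution whose labels lie in $Y_0\cup Y_1$.

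Fix a separated pair. For each $V\subseteq(Y_0\cup Y_1)^m$, fix a function $g_V:[m]\times\mathcal Y^{m-1}\to[0,1]$ that depends only on $V$ and minimizes
$$\max_{v\in V}\ \frac1m\sum_{i=1}^m\big|g_V(i,v_{-i})-\mathrm{side}(v_i)\big|.\tag{2}$$
For empty $V$ the choice is arbitrary. Finding $g_V$ is a linear program. If $V\subseteq\mathcal H|_X$ for some $X$, then (2) is at most $1/3$: take an orientation of $\gamma$-out-degree at most $m/3$ and report the side of the chosen label.

The algorithm also takes nonempty *candidate sets* $C_b(x)\subseteq Y_b$ of size at most $k$, which are fixed functions of $x$. For Theorem 4.1 we simply use $C_b(x)=Y_b$.

> **Algorithm 1: ReweightLabels.**
> *Input:* batches $S_1,\dots,S_T$ of $m-1$ examples each, a test point, and an integer $r\ge2$.
>
> 1. Give the test point and each training example its own weight vector. If its point is $x$, set $w(y)=1/|C_b(x)|$ for $y\in C_b(x)$. At any time, $\mu_b$ denotes the distribution on $C_b(x)$ proportional to $w$.
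> 2. For $t=1,\dots,T$, do the following independently for the test point and for each example in $S_{t+1},\dots,S_T$, writing $x$ for its point.
>    - For each $y\in C_0(x)\cup C_1(x)$, let $\hat\phi_t(y)$ be the average of $r$ independent runs of $\mathrm{Trial}(t,x,y)$.
>    - Then multiply each $w(y)$ by $r^{\hat\phi_t(y)}$.
> 3. At the test point $x$, let $\Phi_b=\frac1T\log_r\sum_{y\in C_b(x)}w(y)$, which lies in $[0,1]$. Output $1$ with probability $(1+\Phi_1-\Phi_0)/2$, and $0$ otherwise.
>
> $\mathrm{Trial}(t,x,y)$:
>
> 1. Insert $(x,y)$, with its current weight vector, into $S_t$ at a uniformly random position $i\in[m]$. Call the result $(x_1,y_1),\dots,(x_m,y_m)$.
> 2. For each $j\in[m]$ and $b\in\{0,1\}$, draw $r$ labels independently from the distribution $\mu_b$ of the $j$th example. Replace the first draw on side $\mathrm{side}(y_j)$ by $y_j$. Let $R_j$ be the resulting set of at most $2r$ labels.
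> 3. Compute $V=\mathcal H|_{(x_1,\dots,x_m)}\cap(R_1\times\dots\times R_m)$ by calling $\mathcal O^{\rm con}$ on every member of the product.
> 4. Return $g_V(i,y_{-i})$ if $\mathrm{side}(y)=1$, and $1-g_V(i,y_{-i})$ otherwise.

**Theorem 4.2 (Weak learning guarantee).** *Let $P$ be realizable with labels in $Y_0\cup Y_1$. Draw the batches and the test example $(x,y)$ independently from $P$. Then*
$$\Pr\big[y\in C_0(x)\cup C_1(x)\text{ and the output is not }\mathrm{side}(y)\big]\ \le\ \frac13+\frac{\log_r k}{T}+\log_r2 .$$
*The algorithm makes at most $T^2mk(2r)^{m+1}$ calls to $\mathcal O^{\rm con}$, each on $m$ examples.*

**Analyzing ReweightLabels.** When the candidate is the true label, a trial treats all $m$ examples symmetrically. Its expected score is then at least $2/3$, so the true side ends with $\Phi_b$ at least about $2/3$.

A candidate influences $g_V(i,y_{-i})$ only as one of $r$ exchangeable draws. Hence the expected scores on each side have variance $O(1/r)$, and their two means sum to $1$. This variance is small enough to permit the large multiplier $r$, and it gives $\Phi_0+\Phi_1\lesssim1$.

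Each round thus gains $\Omega(\log r)$ bits, at a cost of about $r^m$ calls per label. With $r\approx K^{\eta/m}$, we need only $O(m/\eta)$ rounds. Appendix C gives the proof.

## 5 Extensions to sublinear budgets and multiclass classes

### 5.1 Budgets just below the threshold

Part 1 of Theorem 4.1 matches Theorem 3.1 when $q\le K^{1-\Omega(1)}$. The next theorem shows that $\log(K/q)$ remains the correct dependence much closer to the threshold. It uses $\mathcal O^{\rm opt}$ with costs more general than the absolute loss, and it counts calls, as Theorem 3.1 does.

**Theorem 5.1 (Sublinear budgets).** *In the setting of Theorem 4.1, for any $\eta\in(0,\frac12]$ there is a learner that makes $K^{1-\eta}\,\mathrm{poly}(n)$ calls to $\mathcal O^{\rm opt}$ and has sample complexity*
$$n=\tilde O\Big(\frac{(\eta\, d\log K+d^2/\eta)\log(1/\delta)}{\epsilon}\Big).$$

For $\eta\ge\sqrt{d/\log K}$ the first term dominates. Theorem 3.1 with $\gamma=\epsilon/4$ then shows that, for small constant $\delta$, the bound is optimal up to $\mathrm{polylog}(n)$ factors.

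### 5.2 Multiclass concept classes

Theorem H.2 of [DG24] shows that multiclass classes of DS dimension $1$ cannot be learned when the sample size and query cost are both $o(\log K/\log\log K)$. Algorithm 1 gives a positive result at a larger budget.

**Corollary 5.2 (Multiclass learning).** *For any $\eta\in(0,1]$, every $\mathcal H\subseteq[K]^{\mathcal X}$ of DS dimension at most $d$ can be $(\epsilon,\delta)$-learned under the zero-one loss, in the realizable setting, with $n=\tilde O\big(\frac{d^2\log(1/\delta)}{\eta\epsilon}\big)$ examples and query cost $K^{1+\eta}\,\mathrm{poly}(n)$ to $\mathcal O^{\rm con}$.*

As observed in [DG24, Section 4.1], this oracle requires $\Omega(K)$ calls even for a class with a single hypothesis. Both results of this section are proved in Appendix F.

## A A helpful lemma

The following lemma combines the minimax compression argument of [MY16] with double sampling.

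**Lemma A.1.** *Suppose $d_\gamma(\mathcal H)\le d$ and $n,\lambda\ge2$. Let $(x_j,y_j,\Lambda_j)$, for $j\in[2n]$, be i.i.d., where $(x_j,y_j)$ has a realizable distribution, $y_j\in\Lambda_j\subseteq\mathcal Y$ and $|\Lambda_j|\le\lambda$. Let $F$ be the maximum, over $h\in\mathcal H$ fitting the first $n$ examples, of*
$$\#\{j>n:\ h(x_j)\in\Lambda_j,\ |h(x_j)-y_j|>2\gamma\}.$$
*Then $\mathbb EF=O(d\log n\log(n\lambda))$. In particular, $\mathbb EF\le n/72$ for some $n=\tilde O(d\log\lambda)$.*

*Proof.* Put $m=d+1$. For each $X\in\mathcal X^m$, fix an orientation of $\mathcal H|_X$ with $\gamma$-out-degree at most $m/3$. By exchangeability, we may fix the $2n$ triples and let the "first half" be a uniformly random set of $n$ indices.

A *basic predictor* is specified by a position $i\in[m]$ and a sequence of $m-1$ pairs $(j,y)$ with $y\in\Lambda_j$. On input $l\in[2n]$, it inserts $x_l$ at position $i$ among the corresponding points. It returns the $i$th coordinate of the vertex chosen on the edge that the $m-1$ labels determine, or $0$ if there is no such edge. There are at most $m(2n\lambda)^m$ basic predictors.

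Fix $h\in\mathcal H$ and let $I=\{j:h(x_j)\in\Lambda_j\}$. Given any distribution on $I$, draw $m$ indices from it, label them by $h$, and hold out a random one. The out-degree bound shows that the resulting basic predictor is within $\gamma$ of $h$ at the held-out index with probability at least $2/3$. By the minimax theorem, a single distribution on basic predictors has this guarantee at every $j\in I$. By Hoeffding's inequality and a union bound, some pointwise median of $O(\log n)$ basic predictors is within $\gamma$ of $h$ on all of $I$.

Let $\mathcal F$ be the family of all such medians. It does not depend on the first half, and $\log|\mathcal F|=O(d\log n\log(n\lambda))$. For $f\in\mathcal F$, let $B_f=\{j:|f(j)-y_j|>\gamma\}$.

Take $h$ attaining $F$ and a corresponding median $f$. Then $B_f$ avoids the first half and contains all $F$ counted indices. A fixed set of size at least $u$ avoids the first half with probability at most $2^{-u}$. Hence $\Pr[F\ge u]\le|\mathcal F|2^{-u}$, which gives $\mathbb EF\le\log_2|\mathcal F|+2$. ∎

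## B Proof of Theorem 3.1

We use the notation of Section 3.1.

**Lemma B.1.** *For every choice of tags and wildcards, $d_\gamma(\mathcal H)\le 3D-1\le d$.*

*Proof.* By (1), if $h\in\mathcal H$ and $h(x)\ne h^\star(x)$, then the sides of $h$ on the block of $x$ are given by $t_x(h(x))$.

Let $X\in\mathcal X^m$ and $V\subseteq\mathcal H|_X$. Orient each edge in direction $j$ toward its member with $j$th coordinate $h^\star(X_j)$ if there is one, and arbitrarily otherwise.

Suppose direction $j$ counts toward the $\gamma$-out-degree of $v$. Then $v_j\ne h^\star(X_j)$, so $X_j\neq x_0$. Labels on the same side are within $\gamma$ of each other, so the edge $e_{j,v}$ contains both sides in coordinate $j$. Consequently every other coordinate $j'$ in the same block has $v_{j'}=h^\star(X_{j'})$, since otherwise the tag of $v_{j'}$ would fix the side in coordinate $j$.

Thus at most one direction per block counts. The out-degree is at most $D$, which is at most $m/3$ whenever $m\ge3D$. ∎

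Let $P$ label points by $h^\star$, put mass $1-32\epsilon$ on $x_0$, and spread the rest uniformly over the other $DN$ points. Fix a learner. We may assume that it makes at most $q$ calls and produces an output whatever answers it receives.

**Lemma B.2.** *Fix $x\neq x_0$, and condition on $x$ not appearing in the sample. Then $\mathbb E|\hat h(x)-h^\star(x)|\ge1/8$, where the expectation includes the random class.*

*Proof.* Define $\mathcal H^-$ like $\mathcal H$, but omit the second term of (1) at the point $x$. Consider the *simulated run* of the learner on the same sample, random string and test point $x$, with calls answered for $\mathcal H^-$. If $\mathcal H^-$ is empty, use a fixed default answer.

Under our conditioning, the sample, the tags and $\mathcal H^-$ are jointly independent of $h^\star(x)$. The output $\tilde y$ of the simulated run is therefore also independent of $h^\star(x)$. The two sides are at distance at least $1/2$, so
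$$\mathbb E|\tilde y-h^\star(x)|\ge1/4.$$
It remains to show that the real and simulated runs differ with probability at most $1/8$. If $N=1$, then $\mathcal H^-=\mathcal H$ and they never differ. Otherwise put $M=2^{N-1}$, so that $M^2\le k/(8q)$.

Each of the two classes is a union of product sets, one for each choice of a pattern in every block. Given a query $c$, order the labels at each point $x'$ by $c(x',y)$, breaking ties by $y$. The lexicographically first minimizer in a product set takes the first allowed label at each point. Hence the oracle's answer depends on the allowed sets at $x$ only through the first element of each, or the fact that it is empty.

In the simulated run, we can therefore reveal the tags at $x$ lazily. For each query and each side, inspect the labels of that side in order. Stop when all $M$ tags possible on that side have appeared, or when the side is exhausted. These inspections, together with the data at the other points, determine the answer.

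A tag inspected for the first time is uniform over $M$ values given the past. By the coupon collector bound, each scan inspects at most $M^2$ new labels in expectation. The set $I$ of all labels inspected in the simulated run thus has $\mathbb E|I|\le2qM^2$. It is independent of $h^\star(x)$, so
$$\Pr[h^\star(x)\in I]\le \frac{2qM^2}{2k}\le\frac18 .$$

If $h^\star(x)\notin I$, then every scan of its side found all $M$ tags before reaching it. Adding the wildcard then changes no first element. By induction on the calls, the real run coincides with the simulated one. ∎

*Proof of Theorem 3.1.* Suppose $n\le DN/(64\epsilon)$. Each $x\neq x_0$ is absent from the sample with probability at least $1-32\epsilon n/(DN)\ge1/2$.

Let $\xi\in[0,1]$ be the average of $|\hat h(x)-h^\star(x)|$ over $x\ne x_0$. Lemma B.2 gives $\mathbb E\xi\ge1/16$, and so $\Pr[\xi>1/32]\ge1/31$. The error of $\hat h$ is at least $32\epsilon\xi$. Hence for some fixed choice of tags and wildcards, the error exceeds $\epsilon$ with probability greater than $1/32$. By Lemma B.1, this contradicts the learner's guarantee.

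Therefore $n>DN/(64\epsilon)$. The theorem follows because $D\ge d/4$ and $N\ge\max\{1,\log_4(\gamma K/(16q))\}$. ∎

## C Proof of Theorem 4.2

Let $(x,y)$ be the test example. For any $y'\in Y_0\cup Y_1$, whether or not it is a candidate, let $\phi_t(y')$ be the expected value of $\mathrm{Trial}(t,x,y')$ given all examples and all weights at the start of round $t$.

**Lemma C.1 (The true label scores well).** *For every $t$, we have $\mathbb E\,\phi_t(y)\ge2/3$.*

*Proof.* Condition on $S_1,\dots,S_{t-1}$ and their final weight vectors. These depend neither on the later batches nor on the test example. At the start of round $t$, the weight vector of the test example, and that of each member of $S_t$, has been obtained by applying the same randomized map to its own point, with independent randomness. So these $m$ weighted examples are i.i.d.

In $\mathrm{Trial}(t,x,y)$, each set $R_j$ is generated from the $j$th weighted example by the same rule. It follows that the position $i$ is uniform and independent of $(x_j,y_j,R_j)_{j\in[m]}$, and hence of $V$. By realizability, $(y_1,\dots,y_m)\in V$ almost surely. The trial returns $1-|g_V(i,y_{-i})-\mathrm{side}(y_i)|$. Its average over $i$ is at least $2/3$, because (2) is at most $1/3$. ∎

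**Lemma C.2 (The two sides share one budget).** *For every fixed test example, $\mathbb E[\Phi_0+\Phi_1]\le1+2\log_r2$.*

*Proof.* Let $W_{t,b}$ be the test point's total weight on side $b$ after round $t$, so that $W_{0,b}=1$. Condition on all examples and all weights at the start of round $t$. Let $\mu_0,\mu_1$ be the test point's distributions at that time.

In a trial, $y_{-i}$ consists of the labels of $S_t$. The value $g_V(i,y_{-i})$ therefore depends on the candidate only through the set $R_i$. For $a\in Y_0^r$ and $a'\in Y_1^r$, let $G_1(a,a')$ be its expectation when $R_i$ is set to $\{a_1,\dots,a_r,a'_1,\dots,a'_r\}$. Let $G_0=1-G_1$. Both functions are symmetric in the entries of $a$ and in the entries of $a'$.

Draw $a\sim\mu_0^r$ and $a'\sim\mu_1^r$ independently, and put $p_b=\mathbb EG_b$. Then $p_0+p_1=1$. For candidates on sides $0$ and $1$ respectively,
$$\phi_t(y')=\mathbb E[G_0\mid a_1=y'],\qquad \phi_t(y')=\mathbb E[G_1\mid a'_1=y'].$$
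Thus $\phi_t$ has mean $p_b$ under $\mu_b$.

The $r$ variables $\phi_t(a_l)-p_0$, for $l\in[r]$, are the projections of $G_0-p_0$ onto mutually orthogonal subspaces of $L^2$. The same holds on side $1$. Bessel's inequality gives
$$\mathrm{Var}_{\mu_b}(\phi_t)\le\frac{\mathrm{Var}(G_b)}r\le\frac1{4r}.$$
For $|u|\le1$, the exponential series gives $r^u\le1+u\ln r+ru^2$. Taking $u=\phi_t(y')-p_b$, we obtain
$$\mathbb E_{y'\sim\mu_b}\,r^{\phi_t(y')}\le\tfrac54\,r^{p_b}.$$

The estimate $\hat\phi_t(y')$ averages $r$ independent values in $[0,1]$. By Hoeffding's lemma and $\ln^2r\le r$, we have $\mathbb E\,r^{\hat\phi_t(y')}\le e^{1/8}r^{\phi_t(y')}$. Hence
$$\mathbb E\,\frac{W_{t,b}}{W_{t-1,b}}\le\tfrac54e^{1/8}r^{p_b}\le2r^{p_b}.$$
Jensen's inequality gives $\mathbb E\log_r(W_{t,b}/W_{t-1,b})\le p_b+\log_r2$. Sum over $b$ and $t$, and divide by $T$. ∎

*Proof of Theorem 4.2.* Fix a test example $(x,y)$ with $y\in C_b(x)$. The initial weight of $y$ is at least $1/k$, so
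$$\Phi_b\ge\frac1T\sum_{t=1}^T\hat\phi_t(y)-\frac{\log_rk}T .$$
Given the final weights, the output is wrong with probability $\frac12(1+\Phi_0+\Phi_1)-\Phi_b$. By Lemma C.2, the probability of error given $(x,y)$ is at most
$$\frac1T\sum_{t=1}^T\mathbb E[1-\phi_t(y)\mid x,y]+\frac{\log_rk}{T}+\log_r2 .$$
This expression is defined and nonnegative for every test example, including those whose label is not a candidate. Averaging over $(x,y)$ and applying Lemma C.1 proves the error bound.

There are $T$ rounds, and each updates at most $Tm$ weight vectors. Each vector has at most $2k$ candidates, each candidate gets $r$ trials, and each trial makes at most $(2r)^m$ calls. The product is $T^2mk(2r)^{m+1}$. ∎

## D Boosting

Our weak learners need the exact labels and not just their sides, so we include the standard argument [SF12]. The *side error* of $f:\mathcal X\to\{0,1\}$ is
$$\Pr_{(x,y)\sim P}[y\in Y_0\cup Y_1\text{ and }f(x)\ne\mathrm{side}(y)].$$
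If one of $Y_0,Y_1$ is empty, we use a constant predictor, which has side error $0$.

**Lemma D.1.** *Suppose a separated pair has a weak side learner that uses $s$ examples. For any realizable $P$, a sample of size $n=\tilde O(s\log(1/\delta)/\epsilon)$ suffices to obtain side error at most $\epsilon$ with probability at least $1-\delta$. A prediction takes $\mathrm{poly}(n)$ runs of the weak learner.*

*Proof.* Give weight $1$ to each training example whose label is in $Y_0\cup Y_1$, and weight $0$ to the others. If all weights are $0$, output the constant $0$.

Otherwise run $J=\lceil100\ln(2n/\delta)\rceil$ rounds. In round $j$, draw $s$ examples independently in proportion to the weights. Run the weak learner on them with a fresh random string $\omega_j$, which defines a predictor $f_j$. Multiply by $6/5$ the weight of each example on which $f_j$ errs. Output the majority vote of the $f_j$. A prediction takes at most $J(n+1)$ runs.

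In each round the total weight grows in expectation by a factor of at most $1+\frac15\cdot\frac5{12}=\frac{13}{12}$. An example on which the vote makes a side error has final weight at least $(6/5)^{J/2}$. By Markov's inequality, such an example exists with probability at most $n\cdot0.99^J\le\delta/2$.

Now condition on the strings $\omega_j$, which are independent of the sample. Each sequence of $Js$ sample indices determines at most one vote, and that vote depends only on the indexed examples. The probability that it has side error above $\epsilon$, yet makes no side error on the remaining examples, is at most $e^{-\epsilon(n-Js)}$. A union bound, including the constant predictor, gives $(n^{Js}+1)e^{-\epsilon(n-Js)}$. This is at most $\delta/2$ for the stated $n$. ∎

**Lemma D.2.** *Let $\gamma=\epsilon/4$. Suppose every separated pair has a weak side learner that uses $s$ examples. Then $\mathcal H$ can be $(\epsilon,\delta)$-learned from $n=\tilde O(s\log(1/\delta)/\epsilon)$ examples, with $\mathrm{poly}(n)$ runs of the weak learners.*

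*Proof.* Let $M=\lceil4/\epsilon\rceil$ and $\tau_j=(j-\frac12)/M$ for $j\in[M]$. For each $j$, apply Lemma D.1 to the pair
$$Y_0=\{y\in\mathcal Y:y<\tau_j-2\gamma\},\qquad Y_1=\{y\in\mathcal Y:y>\tau_j+2\gamma\},$$
with error $\epsilon/4$ and failure probability $\delta/M$. Use the same sample for all $j$. Let $\hat h$ be the average of the $M$ predictors.

If $E$ of them make a side error on $(x,y)$, then the number that output $1$ lies between $M(y-2\gamma)-1-E$ and $M(y+2\gamma)+1+E$. Hence $|\hat h(x)-y|\le2\gamma+(1+E)/M$. With probability at least $1-\delta$, the expectation of the right side over $(x,y)$ is at most $\epsilon/2+\epsilon/4+\epsilon/4=\epsilon$. ∎

## E Proof of Theorem 4.1

Set $\gamma=\epsilon/4$. By Lemma D.2, it suffices to construct weak side learners.

**Part 1.** Take $n_0=\tilde O(d\log K)$ from Lemma A.1 with $\Lambda_j=\mathcal Y$, chosen so that also $n_0\ge\log_2K$. Use $2n_0-1$ examples. Keep the labels of the first $n_0$, discard the other labels, and insert the test point at a uniformly random position among the unlabeled points.

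Label these $n_0$ points in order, maintaining that some $h\in\mathcal H$ fits all labels so far. A feasible label always exists. It can be found by binary search with $\lceil\log_2K\rceil$ calls to $\mathcal O^{\rm range}$, or with $K$ calls to $\mathcal O^{\rm con}$. Output the side nearest to the label assigned to the test point.

The output is correct whenever that label is within $2\gamma$ of the true one. The position of the test point is independent of the sequence of examples and of the computed labeling. The error probability is therefore at most $\mathbb EF/n_0\le1/72$.

**Part 2.** Let
$$r=\big\lfloor K^{\eta/(m+1)}/2\big\rfloor.\tag{3}$$
If $r<2^{48}$, then $\log K=O(d/\eta)$. In this case the weak learner of part 1, implemented with $\mathcal O^{\rm con}$, uses $s=\tilde O(d^2/\eta)$ examples and has query cost $K\,\mathrm{poly}(s)$.

Otherwise run Algorithm 1 with $C_b(x)=Y_b$, $k=K$ and $T=\lceil48\log_rK\rceil$. Since $K^{\eta/(m+1)}<2r+2\le r^2$, we have $\log_rK\le2(m+1)/\eta$. So $T=O(d/\eta)$, and the algorithm uses $O(d^2/\eta)$ examples. By Theorem 4.2, its error probability is at most $\frac13+\frac1{48}+\frac1{48}=\frac38<\frac5{12}$. Its query cost is at most $T^2m^2K^{1+\eta}$. ∎

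## F Proofs for Section 5

### F.1 Sublinear budgets

We first shorten the candidate sets without scanning all labels. To do so, we ask the oracle to fit the true data while also fitting as many random wrong labels as possible.

**Lemma F.1 (Short lists).** *Suppose $d_\gamma(\mathcal H)\le d$. Fix a separated pair and an integer $\rho\ge2$, and let $P$ be realizable with labels in $Y_0\cup Y_1$. From $\tilde O(d\log\rho)$ examples one can define sets $L(x)\subseteq\mathcal Y$ such that, for an independent $(x,y)\sim P$, with probability at least $23/24$,*
$$y\in L(x)\qquad\text{and}\qquad|L(x)\cap Y_{1-\mathrm{side}(y)}|\le K/\rho.\tag{4}$$
*For any $x$, $b$ and $u$, a total of $u$ calls to $\mathcal O^{\rm opt}$ suffices to list $u$ elements of $L(x)\cap Y_b$, or all of them if there are fewer.*

*Proof.* Take $n_0$ from Lemma A.1 with $\lambda=\rho+1$. Draw examples $(x_j,y_j)$ for $j\le2n_0$ and $(x'_j,y'_j)$ for $j\le n_0$. Let $R_j$ consist of $\rho$ independent uniform draws from the side opposite to $y'_j$. Define
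$$J(i,t)=\max\Big\{\#\{j\le t:h(x'_j)\in R_j\}\ :\ h\in\mathcal H\text{ fits }(x_1,y_1),\dots,(x_i,y_i)\Big\}.$$
This is a nonnegative integer, nonincreasing in $i$ and nondecreasing in $t$. Let $L_{i,t}(x)$ be the set of values at $x$ of all maximizers. Choose $i$ uniformly from $\{n_0,\dots,2n_0-1\}$ and, independently, $t$ uniformly from $\{0,\dots,n_0-1\}$. Put $L=L_{i,t}$.

For the analysis, attach sets of wrong labels to the unprimed examples in the same way. Apply Lemma A.1 to the first $n_0$ unprimed examples and the $n_0$ primed ones, where each $\Lambda$ consists of the true label and the attached set. This gives $\mathbb EJ(n_0,n_0)\le n_0/72$.

If $y_{i+1}\notin L_{i,t}(x_{i+1})$, then no maximizer fits the next example, and $J(i+1,t)\le J(i,t)-1$. That example is independent of $L_{i,t}$. Telescoping over $i$ gives
$$\Pr[y\notin L(x)]\le\mathbb EJ(n_0,n_0)/n_0\le1/72 .$$

Next suppose that $L_{i,t}(x'_{t+1})$ has more than $K/\rho$ labels on the side opposite to $y'_{t+1}$. Then $R_{t+1}$ meets it with probability at least $1-(1-1/\rho)^\rho\ge1/2$, and in that case $J(i,t+1)=J(i,t)+1$. The example $(x'_{t+1},y'_{t+1})$ is also independent of $L_{i,t}$. Telescoping over $t$ shows that the second condition in (4) fails with probability at most $2/72$. The two failure probabilities sum to at most $1/24$.

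To list labels, let $U$ be the set found so far, and minimize the additive cost
$$(n_0+1)\,\#\{j\le i:h(x_j)\ne y_j\}-\#\{j\le t:h(x'_j)\in R_j\}-\tfrac12\,\mathbf 1\{h(x)\in Y_b\setminus U\}.$$
Every minimizer fits the first $i$ examples and attains $J(i,t)$. Its value at $x$ is a new element of $L(x)\cap Y_b$ whenever one exists. ∎

*Proof of Theorem 5.1.* By Lemma D.2, it suffices to construct a weak side learner. Define $r$ by (3). If $r<2^{48}$, use the weak learner of part 1 of Theorem 4.1. It then needs $s=\tilde O(d^2/\eta)$ examples and $\mathrm{poly}(s)$ calls.

Otherwise apply Lemma F.1 with $\rho=\lceil K^{2\eta}\rceil$, and let $k=\lceil K^{1-2\eta}\rceil\ge K/\rho$. Set $C_b(x)=L(x)\cap Y_b$ if this set has between $1$ and $k$ elements, and let $C_b(x)$ be a fixed singleton in $Y_b$ otherwise. Computing both candidate sets at a point takes $2(k+1)$ calls.

If the list at the test point has more than $k$ labels on some side, output such a side. Otherwise run Algorithm 1 on fresh examples, with $T=\lceil48\log_rK\rceil$.

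Suppose (4) holds. Then a side with more than $k$ labels is the correct one, and if there is no such side, the true label is a candidate. Applying Theorem 4.2 conditionally on $L$, the total error probability is at most $\frac1{24}+\frac38=\frac5{12}$.

The learner uses $\tilde O(\eta d\log K+d^2/\eta)$ examples. It makes $O(T^2mkK^\eta)=O(T^2mK^{1-\eta})$ calls. ∎

### F.2 Multiclass classification

We use one fact about the DS dimension: if $\mathcal H$ has DS dimension at most $d$, then every $V\subseteq\mathcal H|_X$ has an orientation in which each vertex $v$ has $\sigma(e_{i,v})\ne v$ for at most $d$ directions $i$. This follows from [Pab26, Theorem 1], which bounds the maximum density of the one-inclusion graph by $d$, together with the orientation lemma of [HMMS26] recalled there.

*Proof of Corollary 5.2.* Identify $[K]$ with $\mathcal Y_K$ and let $\gamma=1/(5K)$. By the fact above, $d_\gamma(\mathcal H)\le3d$. Every partition of the labels into two nonempty sets is separated. The construction in part 2 of Appendix E works for any $\gamma$. With parameter $\eta/2$, it gives each partition a weak side learner that uses $\tilde O(d^2/\eta)$ examples.

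We combine these learners with an output code [DB95]. By the Gilbert–Varshamov bound, we can assign the labels binary codewords of length $M=O(\log K)$ with pairwise distance at least $M/4$. Each coordinate defines a partition. Apply Lemma D.1 to each one, on a common sample, with error $\epsilon/16$ and failure probability $\epsilon\delta/16$. Predict the label whose codeword is nearest to the $M$ predicted bits.

By Markov's inequality, with probability at least $1-\delta$, at most an $\epsilon/16$ fraction of the applications fail. The average side error is then at most $\epsilon/8$. A wrong label requires at least $M/8$ wrong bits, so the zero-one error is at most $\epsilon$.

Finally, $M=O(K^{\eta/2}/\eta)$, so the query cost is $K^{1+\eta}\,\mathrm{poly}(n)$. ∎
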